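# Unsupervised Evaluation and Aggregation of Dependent Ranked Predictions: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SUMMA method of Ahsen, Vogel and Stolovitzky recovers the AUROCs of binary classifiers from unlabeled ranks, provided that the classifiers are independent given the class. We replace this hypothesis by a dependency graph that is only known to belong to a given family. For every family we find necessary and sufficient conditions for recovering the SUMMA weights, the AUROCs, and the joint law that defines the exact maximum likelihood ensemble. Whenever the AUROCs are identifiable, the second and third rank moments determine them and yield estimates with error of order $N^{-1/2}$. For unknown groups of arbitrarily dependent classifiers, all three targets are identifiable if each group holds fewer than half of the ensemble. This bound is sharp, and a polynomial time AUROC estimator attains it.

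## 1. Introduction

A good combination of classifiers gives more weight to its more accurate members. Without labels, accuracy must be inferred from the agreement between predictions. However, two classifiers may agree because both are right, or because they share features, training data or an architecture. Some assumption is needed to tell these explanations apart.

The classical assumption, made by Dawid and Skene (1979), is independence given the class. Under it, Parisi et al. (2014) ranked binary predictors from their covariance matrix, and Jaffe et al. (2015) obtained the class prevalence from third moments. Ahsen, Vogel and Stolovitzky (2018) carried this program over to ranks. They proved that the off-diagonal central moments of conditionally independent rankings have rank one form, with factors proportional to AUROC minus one half. This gives the AUROCs and an approximate maximum likelihood ensemble, called SUMMA. They left structured dependence, and unknown blocks in particular, as an open problem.

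Several results apply when the dependence structure is known. Three conditionally independent variables (Hall and Zhou, 2003), or three known blocks (Allman et al., 2009), identify a nondegenerate nonparametric mixture. For Gaussian single-factor models, identification is governed by odd cycles in the complement of the residual graph (Stanghellini, 1997; Vicard, 2000; Stanghellini and Wermuth, 2005). Stanghellini and Vantaggi (2013) treated local identification of discrete Markov networks with one hidden binary variable.

For unknown structure, the closest work is that of Jaffe et al. (2016), in which each group of binary classifiers is driven by one hidden binary variable. Varma et al. (2019) and Chen et al. (2021) gave sufficient conditions in sparse Ising models. Recent methods use Ising models (Balasubramanian et al., 2026), parametric block models (Lee and Gu, 2026), or conditional independence of triples (Lee et al., 2026).

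Here we assume no distributional form and allow an arbitrary family of candidate dependency graphs. We determine exactly which families identify: i) the SUMMA weights (Theorem 4); ii) the AUROCs (Theorem 7); and iii) the joint law of the label and the predictions (Theorem 8). The main difficulty is necessity, which requires two different models with the same *entire* distribution of predictions. We build them with an extension lemma for moments (Lemma 5). We then solve the unknown block problem (Theorem 10) and give estimators that use only ranks (Theorems 12–14).

## 2. Theory

### 2.1 Problem Setup

Let $V=\{1,\dots,M\}$, $M\ge3$, index the classifiers. A *model* is a joint law of a label $\sigma\in\{0,1\}$ and scores $g_1,\dots,g_M$ such that:

- the prevalence $\rho=P(\sigma=1)$ lies in $(0,1)$;
- each $g_i$ has a continuous distribution function $F_i$;
- each classifier is informative, meaning $\mathrm{AUROC}_i\ne1/2$.

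We observe how the classifiers rank $N$ independent samples. Put $u_i=F_i(g_i)-1/2$, which is uniform on $[-1/2,1/2]$. The law of $u$ determines the law of the ranks, and is recovered from them as $N\to\infty$. Two models with the same law of $u$ are called *twins*. All twins that we construct have $g=u$, so raw scores would not distinguish them either.

We write $\langle\cdot\rangle$ for expectation and $A+x$ for $A\cup\{x\}$. For distinct indices, let
$$Q_2(i,j)=\langle u_iu_j\rangle,\qquad Q_3(i,j,k)=\langle u_iu_ju_k\rangle .$$

### 2.2 Performance Metric

Let $\delta_i=\langle u_i\mid\sigma=1\rangle-\langle u_i\mid\sigma=0\rangle$. This is the population form of the statistic $\Delta_i/N$ of Ahsen et al. (2018). The means of $F_i(g_i)$ in classes 1 and 0 are
$$\rho/2+(1-\rho)\mathrm{AUROC}_i\quad\text{and}\quad \rho(1-\mathrm{AUROC}_i)+(1-\rho)/2,$$
so $\mathrm{AUROC}_i=1/2+\delta_i$. The SUMMA weights are $v=\delta/\lVert\delta\rVert$.

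It is convenient to standardize the label. Define
$$S=\frac{\sigma-\rho}{\sqrt{\rho(1-\rho)}},\qquad \kappa=\langle S^3\rangle=\frac{1-2\rho}{\sqrt{\rho(1-\rho)}},\qquad q_i=\langle Su_i\rangle .$$
The map $\rho\mapsto\kappa$ is a bijection from $(0,1)$ to $\mathbb R$, and $1,S$ form an orthonormal basis for the functions of $\sigma$. Consequently,
$$S^2=1+\kappa S,\qquad \langle u_i\mid\sigma\rangle=q_iS,\qquad \delta_i=q_i\sqrt{\kappa^2+4}. \tag{1}$$

### 2.3 Conditionally Dependent Classifiers

**Definition 1.** Let $G$ be a graph on $V$. Disjoint nonempty sets $A,B$ are *$G$-separated* if no edge of $G$ joins them. We call $G$ a *dependency graph* of a model if $u_A$ and $u_B$ are independent given $\sigma$ for all such $A,B$. A quantity is *identifiable over a family $\mathcal G$* if all twins with dependency graphs in $\mathcal G$ give it the same value, up to exchanging the two class names.

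An edge permits dependence of any form and strength. We condition only on $\sigma$, so $G$ is not the graph of a Markov random field. Conditional independence corresponds to the empty graph.

Exchanging the class names sends $(q,\kappa)$ to $(-q,-\kappa)$. As in SUMMA, this ambiguity disappears if most classifiers are better than random.

Call a triple *$G$-independent* if it contains no edge of $G$.

**Lemma 2.** If $u_k$ and $u_A$ are independent given $\sigma$, then every bounded $f$ satisfies
$$\langle f(u_A)u_k\rangle=q_k\langle Sf(u_A)\rangle. \tag{2}$$
In particular, for a dependency graph $G$, we have $Q_2(i,j)=q_iq_j$ on non-edges and $Q_3(i,j,k)=\kappa q_iq_jq_k$ on $G$-independent triples.

**Proof.** Condition on $\sigma$ and apply Equation (1). ∎

To go from moments back to models, we use the parametrization by connected sets of Drton and Richardson (2008). Given $\rho$, a *$G$-system* is a collection of functions $m_T$ of $\sigma$, for $T\subseteq V$, with
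$$m_\emptyset=1,\qquad m_{\{i\}}=c_iS\ \ (c_i\neq0),\qquad m_{A\cup B}=m_Am_B\ \text{ for $G$-separated }A,B.$$

**Lemma 3.** Given a $G$-system and a small enough $\lambda>0$, there is a model with prevalence $\rho$ and dependency graph $G$ in which the signs $\omega_i=\operatorname{sign}(u_i)$ satisfy
$$\Big\langle\prod_{i\in T}\omega_i\,\Big|\,\sigma\Big\rangle=\lambda^{|T|}m_T .$$
It has $q_i=\lambda c_i/4$, and its law of $u$ depends only on $\lambda$ and the means $\langle m_T\rangle$.

**Proof.** On $\{-1,1\}^M$ set
$$P(\omega\mid\sigma)=2^{-M}\sum_{T\subseteq V}\lambda^{|T|}m_T\prod_{i\in T}\omega_i .$$
For small $\lambda$ this is a probability distribution, and it has the stated moments. Products of signs span all functions of $\omega$, so multiplicativity of $m$ gives the required conditional independences.

Let $g_i=\omega_iW_i$, where the $W_i$ are uniform on $(0,1/2)$ and independent of each other and of $(\sigma,\omega)$. Since $\langle\omega_i\rangle=0$, the score $g_i$ is uniform on $[-1/2,1/2]$. Thus $u_i=g_i$ and $q_i=\lambda c_i/4$. Averaging the display over $\sigma$ proves the last claim. ∎

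Hence a $G$-system and a $G'$-system with equal means produce twins, even when their prevalences differ.

### 2.4 Ranking Dependent Classifiers from the Covariance Matrix

For graphs $G,G'$, let $H(G,G')$ be the graph of pairs that are edges of neither. Our first condition is:

**(C1)** $H(G,G')$ is connected and contains an odd cycle.

Throughout, "all pairs in $\mathcal G$" includes the pairs with $G=G'$.

**Theorem 4.** The weights $v$ are identifiable over $\mathcal G$ if and only if (C1) holds for all pairs in $\mathcal G$. In that case $Q_2$ determines $q$ up to one overall sign.

**Proof.** Write $H=H(G,G')$. Sufficiency is the odd cycle argument of factor analysis. If two models with graphs $G,G'$ share $Q_2$, then $t_i=q_i'/q_i$ satisfies $t_it_j=1$ on the edges of $H$. An odd cycle forces $t_i=\pm1$ at one vertex, and connectivity spreads this value to all vertices.

For necessity take $\rho=1/2$, so that $S=\pm1$.

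*Case 1: $H$ is disconnected.* Partition $V$ into nonempty sets $L,R$ such that every pair between them is an edge of $G$ or $G'$. Among such pairs inside $T$, let $e(T)$ count the edges of $G$, and let $e'(T)$ count the rest. Then
$$m_T=(-1)^{e(T)}S^{|T|},\qquad m'_T=(-1)^{e'(T)+|T\cap R|}S^{|T|}$$
are a $G$-system and a $G'$-system. For odd $|T|$, both means vanish. For even $|T|$ they agree, because
$$e(T)+e'(T)=|T\cap L|\,|T\cap R|\equiv|T\cap R|\pmod 2 .$$
The resulting twins have $q'=q$ on $L$ and $q'=-q$ on $R$. Hence $v'\ne\pm v$.

*Case 2: $H$ is bipartite.* Let $L,R$ be nonempty sides. Every pair within a side is an edge of $G$ or $G'$. A graph and its complement cannot both be disconnected. Therefore no subset of a side is disconnected in both $G$ and $G'$.

For $T$ contained in one side, put
$$m_T=\alpha_T+c\beta_TS,\qquad m'_T=\alpha_T+c'\beta_TS,$$
with $(c,c')=(2,1)$ on $L$ and $(1,2)$ on $R$. Let $(\alpha_T,\beta_T)$ be $(1,0)$ for the empty set and $(0,1)$ for singletons. For larger $T$ choose it recursively:

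- If $T$ is disconnected in $G$, make $m_T$ the product of $m$ over its components.
- If $T$ is disconnected in $G'$, do the same for $m'_T$.
- Otherwise take $(0,0)$.

The first two requirements never occur together. For general $T$, set $m_T=m_{T\cap L}m_{T\cap R}$, and likewise for $m'$. These are a $G$-system and a $G'$-system, and
$$\langle m_T\rangle=\alpha_{T\cap L}\alpha_{T\cap R}+2\beta_{T\cap L}\beta_{T\cap R}=\langle m'_T\rangle .$$
In both twins all classifiers are better than random. One twin places $L$ above $R$ and the other reverses the order. ∎

### 2.5 Extending Low Order Moments to a Model

The remaining conditions involve moments of higher order. We need to know that a consistent choice of moments up to some order can be continued to all orders. Our construction is inspired by the split decompositions of Cunningham and Edmonds (1980).

Fix $h\ge3$. A *table* on a finite set is a real function $z$ of its subsets of size at most $h$, equal to $1$ on the empty set, $0$ on singletons and $1$ on pairs. For $s\in\{0,1\}$, let $X+sb$ denote $X$ if $s=0$ and $X+b$ if $s=1$. Disjoint nonempty sets form a *split* $A|B$ if
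$$z(X\cup Y)=\sum_{s=0}^1z(X+sb)\,z(Y+sa) \tag{3}$$
for all $a\in A$, $b\in B$, and nonempty $X\subseteq A$, $Y\subseteq B$ with $|X|+|Y|\le h$.

**Lemma 5.** Every table $z$ has an extension $Z$ to all subsets such that:

1. $Z(T)$ depends only on the isomorphism type of the table restricted to $T$;
2. for every split $A|B$, Equation (3) holds for $Z$ and all $X\subseteq A$, $Y\subseteq B$.

**Proof.** Nonempty subsets of the two sides of a split again form a split. Taking $Y=\{b'\}$ in (3) gives $z(X+b')=z(X+b)$. Thus the type of $X+b$ does not depend on $b\in B$, for any $X\subseteq A$. Also, (3) is trivial when $X$ or $Y$ is empty. Given property 1, it is therefore enough to prove (3) for $X=A$ and $Y=B$. This is trivial when a side is a singleton, so call a split *proper* if both sides have at least two elements.

We induct on $|T|$, with $Z=z$ up to size $h$. If a larger $T$ has no partition that is a proper split, set $Z(T)=0$. If $A|B$ is such a partition, set
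$$Z(T)=\sum_sZ(A+sb)Z(B+sa). \tag{4}$$
Only smaller sets appear on the right. Both properties follow once we show that two proper splits of $T$ give the same value.

*Nested splits.* Suppose $T$ is partitioned into $I,U,J$, and the splits are $I\,|\,U\cup J$ and $I\cup U\,|\,J$. Pick $i\in I$ and $j\in J$. Apply (4) to the first split, and then the inductive hypothesis to the second. The result is
$$\sum_{s,t}Z(I+sj)\,Z(U+si+tj)\,Z(J+ti).$$
The opposite order gives the same expression.

*Crossing splits.* Otherwise $T$ is partitioned into nonempty sets $T_1,\dots,T_4$, and the splits are $T_1\cup T_2\,|\,T_3\cup T_4$ and $T_1\cup T_3\,|\,T_2\cup T_4$. Pick $x_r\in T_r$.

The type of $T_1+x$ is constant for $x\in T_3\cup T_4$ and for $x\in T_2\cup T_4$. It is thus constant on $T\setminus T_1$. The same holds for each $T_r$, so we may write $Z_r^s=Z(T_r+sx)$ for any $x\in T\setminus T_r$. Using the two splits alternately also gives
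$$z(x_1x_2x_3)=z(x_1x_2x_4)=z(x_2x_3x_4)=z(x_1x_3x_4)=:c.$$
Let $\xi$ be a two-valued random variable with first three moments $0,1,c$, and put $\phi_r=Z_r^0+Z_r^1\xi$. Using the second split, then the first, then the second again, we obtain
$$
\begin{aligned}
Z(T_1\cup T_2+sx_3)&=\sum_{s_2}Z_2^{s_2}\,Z(T_1+s_2x_2+sx_3)\\
&=\sum_{s_2}Z_2^{s_2}\,Z(T_1+s_2x_2+sx_4)\\
&=\sum_{s_1,s_2}Z_1^{s_1}Z_2^{s_2}\,z(\emptyset+s_1x_1+s_2x_2+sx_4)
=\langle\phi_1\phi_2\xi^s\rangle .
\end{aligned}
$$
Similarly, $Z(T_3\cup T_4+sx_1)=\langle\phi_3\phi_4\xi^s\rangle$. Since $1,\xi$ form an orthonormal basis, Equation (4) for the first split equals $\langle\phi_1\phi_2\phi_3\phi_4\rangle$. By symmetry, so does Equation (4) for the second. ∎

Now adjoin to $V$ an element $*$, which stands for the label. A table on $V+*$ *fits* $(G,\kappa)$ if, for all $G$-separated $A,B$, the pair $A\,|\,B+*$ is a split and $z(\{a,b,*\})=\kappa$ for $a\in A$, $b\in B$.

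**Lemma 6.** Suppose $z$ fits $(G,\kappa)$, $z'$ fits $(G',\kappa')$, and the two tables agree on subsets of $V$. Then there are twins with graphs $G,G'$, parameters $\kappa,\kappa'$, and $q=q'$. For $|U|<h$, their values of $\langle S\prod_{i\in U}\omega_i\rangle$ are $\lambda^{|U|}z(U+*)$ and $\lambda^{|U|}z'(U+*)$.

**Proof.** Take the prevalence corresponding to $\kappa$, and put $m_T=Z(T)+Z(T+*)S$. Then $m_\emptyset=1$ and $m_{\{i\}}=S$. For $G$-separated $A,B$, both $A\,|\,B+*$ and $B\,|\,A+*$ are splits. Lemma 5 gives
$$
\begin{aligned}
Z(A\cup B)&=Z(A)Z(B)+Z(A+*)Z(B+*),\\
Z(A\cup B+*)&=Z(A)Z(B+*)+Z(A+*)Z(B+a+*),\\
Z(B+a+*)&=Z(B)+\kappa Z(B+*).
\end{aligned}
$$
Since $S^2=1+\kappa S$, these identities say that $m_{A\cup B}=m_Am_B$. So $m$ is a $G$-system, and $z'$ gives a $G'$-system in the same way. Their means are $Z(T)$ and $Z'(T)$, which agree for $T\subseteq V$ by property 1. Lemma 3 finishes the proof. ∎

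### 2.6 The AUROC and the Third Order Covariance Tensor

Passing from $q$ to the AUROCs requires $\kappa$. A conditionally independent triple reveals it, but we may not know which triples are independent.

Say that $\{i,j,k\}$ and $\{i,j,l\}$ are *linked* if $\{i,j\}$ and $\{k,l\}$ are $G$-separated or $G'$-separated. Our second condition is:

**(C2)** A chain of linked triples, possibly with no links, leads from a $G$-independent triple to a $G'$-independent triple.

For a given pair of graphs, (C1) and (C2) can be checked in polynomial time.

**Theorem 7.** The AUROCs are identifiable over $\mathcal G$ if and only if (C1) and (C2) hold for all pairs in $\mathcal G$. In that case $Q_2$ and $Q_3$ determine both the AUROCs and the prevalence, up to exchanging the classes.

**Proof.** *Sufficiency.* Take two models with graphs $G,G'$ and equal $Q_2,Q_3$. By Theorem 4 we may assume $q=q'$. They then share the function
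$$\chi(\{i,j,k\})=\frac{Q_3(i,j,k)}{q_iq_jq_k}. \tag{5}$$
Suppose $\{i,j\}$ and $\{k,l\}$ are separated in the graph of either model. By Equation (2) in that model, both $\chi(\{i,j,k\})$ and $\chi(\{i,j,l\})$ equal $\langle Su_iu_j\rangle/(q_iq_j)$. So $\chi$ is constant along chains. By Lemma 2, the chain in (C2) starts at the value $\kappa$ and ends at $\kappa'$. Thus $\kappa=\kappa'$, and Equation (1) gives $\delta=\delta'$.

*Necessity.* The AUROCs determine $v$, so (C1) is necessary. Suppose (C2) fails, and take $\kappa=0$, $\kappa'=3/2$, $h=3$.

On triples in $V$, let $z=z'=\kappa$ if the triple can be reached by a chain from a $G$-independent triple. Let $z=z'=\kappa'$ otherwise. Linked triples have equal values. Every $G$-independent triple has value $\kappa$, and every $G'$-independent triple has value $\kappa'$.

If some $k$ is $G$-separated from $\{i,j\}$, set $z(\{i,j,*\})=z(\{i,j,k\})$. Different choices of $k$ give linked triples, so this is well defined. If there is no such $k$, use the value $\kappa$. In either case $z(\{i,j,*\})=\kappa$ when $ij$ is not an edge of $G$. Define $z'(\{i,j,*\})$ likewise from $G'$ and $\kappa'$.

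For $h=3$, Equation (3) says only that the value of a triple with two elements on one side does not depend on its element from the other side. This holds for $A\,|\,B+*$ whenever $A,B$ are $G$-separated. Indeed, the definitions cover pairs in $A$ and pairs in $B$, while a pair $\{b,*\}$ always gives $\kappa$. Hence $z$ fits $(G,\kappa)$, and similarly $z'$ fits $(G',\kappa')$.

Lemma 6 gives twins with $q=q'$. By Equation (1), they have $\delta'=\frac54\delta$. ∎

Thus, if the two moments used by SUMMA fail to identify the AUROCs over a family, no other statistic of the unlabeled predictions can succeed.

### 2.7 Exact Maximum Likelihood Aggregation

SUMMA approximates the likelihood of the label using only the AUROCs. The exact likelihood and posterior are given by the joint law of $(\sigma,u)$, for which one more condition is needed.

The *resolved* sets of $(G,G')$ form the smallest collection that contains all singletons and obeys the following rule.

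> Let $T=A\cup B=C\cup D$, where $A,B$ are separated in one of the two graphs and $C,D$ in the other. If $\{A,B\}=\{C,D\}$, or if $C$ and $D$ are both resolved, then $A$, $B$ and $T$ are resolved.

**(C3)** The set $V$ is resolved.

**Theorem 8.** The joint law of $(\sigma,u)$ is identifiable over $\mathcal G$ if and only if (C1), (C2) and (C3) hold for all pairs in $\mathcal G$.

**Proof.** *Sufficiency.* Take twins with graphs $G,G'$. By Theorem 7 we may assume $\rho=\rho'$ and $q=q'$. We show that they give $(\sigma,u_T)$ the same law for every resolved $T$.

Suppose some $u_k$ is conditionally independent of $u_A$ in both models. By Equation (2), both models have
$$\langle f(u_A)\mid\sigma\rangle=\langle f(u_A)\rangle+\frac{\langle f(u_A)u_k\rangle}{q_k}\,S, \tag{6}$$
so they agree on $A$. This covers singletons, as every vertex has a neighbor in $H(G,G')$.

For the rule, it suffices to show that $u_A$ and $u_B$ are conditionally independent in both models. Equation (6) then gives agreement on $A$ and on $B$, and independence gives agreement on $T$.

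This is immediate if $\{A,B\}=\{C,D\}$. Otherwise the models agree on $C$ and on $D$. In the model whose graph separates $A$ from $B$, the vectors $u_{A\cap C}$ and $u_{B\cap C}$ are conditionally independent, as are $u_{A\cap D}$ and $u_{B\cap D}$. Agreement transfers both statements to the other model. There $u_C$ and $u_D$ are also conditionally independent. So all four vectors are conditionally independent, and hence so are $u_A$ and $u_B$.

*Necessity.* Conditions (C1) and (C2) are necessary by Theorem 7. Suppose (C3) fails. Let $n\ge2$ be the least size of an unresolved set, and put $h=n+1$.

By the rule and minimality, no unresolved $n$-set is disconnected in both graphs. Assign each such set to one graph in which it is connected. This gives disjoint collections $\mathcal U$, for $G$, and $\mathcal U'$, for $G'$. They are not both empty.

*Mark* every set $U+k\subseteq V$ for which $U\in\mathcal U$ and $k$ is $G$-separated from $U$, or $U\in\mathcal U'$ and $k$ is $G'$-separated from $U$.

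**Claim.** If a marked set $T$ is the union of $G$-separated sets $C,D$, then $C$ or $D$ belongs to $\mathcal U$.

If $T=U+k$ was marked through $U\in\mathcal U$, then $U$ and $\{k\}$ are its components in $G$, and the claim follows. Suppose instead that it was marked through $U\in\mathcal U'$. Since $U$ is unresolved, the rule shows that $\{C,D\}\neq\{U,\{k\}\}$ and that one part, say $C$, is unresolved. Then $|C|=n$ and $k\in C$. Hence $C$ is disconnected in $G'$, so $C\in\mathcal U$. This proves the claim.

Let $\mu(T)$ be $1$ for even $|T|$ and $0$ for odd $|T|$. This function satisfies (3) for any disjoint sides. Obtain $z$ from $\mu$ by adding $1$ on the marked sets and on the sets $U+*$ with $U\in\mathcal U$. Obtain $z'$ in the same way, using the sets $U+*$ with $U\in\mathcal U'$. The tables agree on subsets of $V$.

Let $A,B$ be $G$-separated. For nonempty $X\subseteq A$ and $Y\subseteq B+*$ with $|X|+|Y|\le h$, we have
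$$z(X\cup Y)=\mu(X\cup Y)+\mathbf 1[X\in\mathcal U]+\mathbf 1[Y\in\mathcal U]. \tag{7}$$
When $*\notin Y$, this follows from the claim and the definition of marking. When $*\in Y$, it follows because members of $\mathcal U$ are connected in $G$.

Equation (7) implies (3). If $X\in\mathcal U$, then $Y$ is a singleton, and both sides of (3) exceed their values under $\mu$ by $1$. The case $Y\in\mathcal U$ is symmetric. Otherwise every term equals its value under $\mu$. Equation (7) also gives $z(\{a,b,*\})=0$. Thus $z$ fits $(G,0)$, and symmetrically $z'$ fits $(G',0)$.

For $U\in\mathcal U\cup\mathcal U'$ we have $z(U+*)\ne z'(U+*)$. The twins of Lemma 6 therefore have different joint laws. Exchanging the classes cannot reconcile them, since $q=q'\neq0$. ∎

### 2.8 Known Graphs and Unknown Blocks

The conditions take a simple form when the graph is known.

**Corollary 9.** Let $\mathcal G=\{G\}$.

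1. The weights are identifiable exactly when the complement of $G$ is connected and has an odd cycle.
2. The AUROCs are identifiable exactly when the complement is connected and has a triangle.
3. The joint law is identifiable exactly when $G$ is disconnected and its complement has a triangle.

**Proof.** For $G=G'$, (C2) asks for an independent triple. The rule resolves $V$ if and only if $V$ is a union of two separated sets. Finally, a disconnected graph has a connected complement. ∎

Ahsen et al. (2018) also recover $q$ when one classifier is conditionally independent of all the others, one further pair is conditionally independent, and the covariance is rank one plus diagonal. Their independence assumptions place a spanning star and one more edge in the complement. Part 1 therefore applies without the covariance assumption.

We now turn to their question about blocks.

**Theorem 10.** Suppose the classifiers form unknown, mutually conditionally independent blocks of size at most $d$, with arbitrary dependence inside each block. If $M\ge2d+1$, the joint law of $(\sigma,u)$ is identifiable. If $M\le2d$, even the weights are not identifiable.

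**Proof.** Here $\mathcal G$ consists of disjoint unions of cliques of size at most $d$. If $M\le2d$, it contains a union of two cliques. Its complement is bipartite, so (C1) fails.

Let $M\ge2d+1$ and $G,G'\in\mathcal G$. Form a bipartite multigraph whose vertices are the blocks of $G$ and of $G'$, with one edge for each classifier. Two vertices cover at most $2d<M$ edges. By König's theorem, the largest matching and the smallest vertex cover have equal size. Hence there is a triple $K$ that meets three blocks of each partition.

This triple gives (C2) and is a triangle of $H(G,G')$. Any other classifier shares a block with at most two members of $K$, one in each partition. It is thus adjacent to $K$ in $H(G,G')$, which gives (C1).

For (C3), let $A$ be a nonempty subset of a block of $G$. Choose distinct $j,k\in K$ outside that block, and let $A'$ be the $G'$-block of $j$. Put
$$C=(A\cap A')+j,\qquad D=A\setminus A'.$$
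The set $C$ is separated from $k$ in both graphs, so it is resolved. If $D$ is empty, the same argument resolves $A$. Otherwise $D$ is separated from $j$ in both graphs, so it is resolved. The rule applied to $A\cup\{j\}=C\cup D$ then resolves $A$.

By symmetry, nonempty subsets of blocks of $G'$ are resolved too. Every other nonempty set is disconnected in both graphs, and is resolved by induction on its size. ∎

For the AUROCs, uninformative classifiers may also be allowed, as long as $2d+1$ are informative. By Lemma 2, classifier $i$ is then informative exactly when $Q_2(i,j)\ne0$ for at least $d$ indices $j\ne i$. The others can be recognized and set aside.

## 3. Methods for Estimating Performances from Ranks

Let $r_{i\nu}$ be the rank of sample $\nu$ under classifier $i$, with rank 1 for the highest score. Put
$$\hat u_{i\nu}=\frac1N\Big(\frac{N+1}2-r_{i\nu}\Big),$$
and let $\hat Q_2,\hat Q_3$ be the sample moments of $\hat u$. For $\eta\in(0,1)$, define
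$$\varepsilon=\sqrt{\frac{2\log(M^3/\eta)}N},\qquad\gamma=\min_i|q_i|\le\frac14 .$$

**Lemma 11.** With probability at least $1-\eta$, all entries of $\hat Q_2-Q_2$ and $\hat Q_3-Q_3$ with distinct indices have absolute value at most $\varepsilon$.

**Proof.** Let $\hat F_i$ be the empirical distribution function of $g_i$. The number $\hat u_{i\nu}+1/2$ is the average of its left and right limits at the sample score. Hence $|\hat u_{i\nu}-u_{i\nu}|\le\sup|\hat F_i-F_i|$.

This supremum exceeds $t$ with probability at most $2e^{-2Nt^2}$ (Massart, 1990). Hoeffding's inequality gives the same bound for the deviation of each sample moment of $u$. There are $M+\binom M2+\binom M3\le M^3/2$ such events. Outside them, replacing $u$ by $\hat u$ changes a product of two or three factors by at most $t$. Take $t=\varepsilon/2$. ∎

### 3.1 A Minimum Distance Approach

Write $\kappa=2\sinh\theta$. Then $\delta_i=2q_i\cosh\theta$ and $\rho=(1+e^{2\theta})^{-1}$. For a vector $p$ with nonzero entries, define
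$$R_{ij}(p)=\left|\log\frac{\hat Q_2(i,j)}{p_ip_j}\right|,\qquad \hat\theta(\{i,j,k\})=\operatorname{arsinh}\frac{\hat Q_3(i,j,k)}{2p_ip_jp_k},$$
where $R_{ij}=\infty$ if the ratio is not positive. The estimator has two stages.

1. Choose $G_1\in\mathcal G$ and $p$ to minimize the largest $R_{ij}(p)$ over non-edges of $G_1$.
2. Choose $G_2\in\mathcal G$ and a number $\hat\theta$ to minimize the largest of the following: $|\hat\theta(T)-\hat\theta|$ over $G_2$-independent triples, and $|\hat\theta(T)-\hat\theta(T')|$ over triples linked through a separation in $G_2$.

Return $\hat\delta_i=2p_i\cosh\hat\theta$ and $\hat\rho=(1+e^{2\hat\theta})^{-1}$.

**Theorem 12.** Suppose the AUROCs are identifiable over $\mathcal G$. Choose $\ell$ so that, for all pairs in $\mathcal G$, every vertex of $H$ lies on a closed walk of odd length at most $\ell$, and (C2) holds with at most $\ell$ links. If $\varepsilon\le\gamma^2/2$, then with probability at least $1-\eta$, up to exchanging the classes,
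$$\max_i\left|\log\frac{\hat\delta_i}{\delta_i}\right|+|\hat\rho-\rho|\le\frac{c_0\ell^2}{\gamma^3}\sqrt{\frac{\log(M/\eta)}N}, \tag{8}$$
where $c_0$ is an absolute constant.

**Proof.** Work on the event of Lemma 11. Let $G$ be the true graph and $\zeta=2\varepsilon/\gamma^2$. We have $R_{ij}(q)\le\zeta$ on non-edges of $G$, so the first minimum is at most $\zeta$.

On the edges of $H(G,G_1)$, the ratios $t_i=p_i/q_i$ therefore satisfy $t_it_j>0$ and $|\log(t_it_j)|\le2\zeta$. By connectivity they share a sign, and we name the classes so that it is positive. An alternating sum around an odd closed walk gives $|\log t_i|\le\ell\zeta$.

Let $\theta(T)=\operatorname{arsinh}(\chi(T)/2)$, with $\chi$ as in (5). The function arsinh is 1-Lipschitz, and multiplying its argument by $e^x$ changes it by at most $|x|$. Hence every triple satisfies
$$|\hat\theta(T)-\theta(T)|\le\tau:=\varepsilon/\gamma^3+3\max_i|\log t_i| . \tag{9}$$
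The choice $(G,\theta)$ shows that the second minimum is at most $2\tau$. Each link of the chain for $(G,G_2)$ then changes $\hat\theta(\cdot)$ by at most $2\tau$. Including the errors at its two ends gives $|\hat\theta-\theta|\le(2\ell+3)\tau$. Finally, $\log\cosh\theta$ and $(1+e^{2\theta})^{-1}$ are 1-Lipschitz in $\theta$. ∎

The estimator need not recover the graph, so no lower bound on the strength of the dependence is required.

### 3.2 A Polynomial Time Approach for Unknown Blocks

For blocks, a search over partitions can be replaced by a search over triples. Call a graph *admissible* if each of its components has fewer than $M/2$ vertices.

**Stage 1.** For each triple $K=\{x,y,w\}$, set
$$p_x=\sqrt{\frac{\hat Q_2(x,y)\hat Q_2(x,w)}{\hat Q_2(y,w)}},\qquad p_y=\frac{\hat Q_2(x,y)}{p_x},\qquad p_w=\frac{\hat Q_2(x,w)}{p_x}.$$
For $i\notin K$, let $p_i$ be the median of $\hat Q_2(i,k)/p_k$ over $k\in K$. Medians were used against dependence by Chen et al. (2021). Discard $K$ if an entry is zero or undefined. Among all $(K,s)$, $s\geq0$, for which the graph $\{ij:R_{ij}(p)>s\}$ is admissible, select one with least $s$ and keep its $p$.

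**Stage 2.** For each triple $K$ and $s\ge0$, put $E(T)=|\hat\theta(T)-\hat\theta(K)|$ and build a graph in three steps.

- (a) Join $x\in K$ to $i\notin K$ if $E(\{x,i,y\})>s$ for both $y\in K\setminus\{x\}$.
- (b) Join $i,j\notin K$ if $E(\{i,j,x\})>2s$ for some $x\in K$ that is joined to neither.
- (c) Join all members of each triple $T$ that has $E(T)>3s$ and contains no edge from (a) or (b).

Select $(K,s)$ with an admissible graph and least $s$, and set $\hat\theta=\hat\theta(K)$. Return $\hat\delta$ and $\hat\rho$ as before.

For each $K$, the graphs in either stage change at only $O(M^3)$ values of $s$. The method therefore runs in polynomial time. It has no tuning parameters.

**Theorem 13.** If every block has fewer than $M/2$ members and $\varepsilon\le\gamma^2/2$, then this estimator satisfies (8), without the factor $\ell^2$, with probability at least $1-\eta$.

**Proof.** Work on the event of Lemma 11. Call a triple *transversal* if it meets three true blocks.

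In Stage 1, consider a transversal $K$. Up to a common sign, its three entries of $p$ have logarithmic error at most $5\zeta/2$. Each other classifier shares a block with at most one member of $K$. Two of its three ratios, and hence their median, have logarithmic error at most $7\zeta/2$. So $R_{ij}(p)\le8\zeta$ between blocks, and the selected $s$ is at most $8\zeta$.

Apply the proof of Theorem 10 to the true blocks and the selected components. Their graph $H$ is connected, and every vertex lies on an odd closed walk of length at most five. On its edges, $t_it_j>0$ and $|\log(t_it_j)|\le9\zeta$. As before, $|\log t_i|\le23\zeta$, and (9) holds with $\tau=O(\varepsilon/\gamma^3)$.

In Stage 2, consider a transversal $K$ and $s=2\tau$. Lemma 2 and Equation (9) give two facts:

- Transversal triples have $E\le s$.
- If $i,j$ share a block, then $E(\{i,j,k\})$ varies by at most $s$ as $k$ ranges outside that block.

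We check that no step joins different blocks. If $i$ is outside the block of $x$, one of the two triples in (a) is transversal. So (a) joins only within blocks. By the second fact, it does join $x$ to a member $i$ of its block whenever $E(\{x,i,k\})>2s$ for some $k$ outside that block.

Next let $i,j\notin K$ lie in different blocks, with $E(\{i,j,x\})>2s$. Then $x$ shares a block with one of them, and was joined to it in (a). So (b) joins only within blocks. It does join $i,j\notin K$ in a common block whenever $E(\{i,j,k\})>3s$ for some $k$ outside it, since any $x\in K$ outside that block qualifies.

Consequently, a triple treated in (c) meets neither three blocks nor exactly two. It lies in one block. The graph is admissible, so the selected $s$ is at most $2\tau$.

For the selected $(K,s)$, step (c) ensures that every triple meeting three components has $E\le3s$. By the König argument, one such triple is transversal. Hence $|\hat\theta-\theta|\le3s+\tau\le7\tau$. The conclusion follows as in Theorem 12. ∎

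### 3.3 Aggregation

Theorem 8 yields an ensemble that is asymptotically as accurate as the best supervised combination of the scores.

**Theorem 14.** Suppose (C1)–(C3) hold for all pairs in $\mathcal G$. There is a labeling rule, using only the ranks, whose fraction of errors converges in probability to the Bayes error. This holds in every model with a graph in $\mathcal G$ in which more than half of the $\delta_i$ are positive.

**Proof.** Let $\mathcal P_m$ be the set of laws of $(\sigma,u)$ in such models with $\gamma\ge1/m$. Since $|q_i|\le\sqrt{\rho(1-\rho)}/2$, their prevalences stay away from 0 and 1. Weak limits preserve uniform marginals and independence, and $\mathcal G$ is finite. So $\mathcal P_m$ is weakly compact.

By Theorem 8, the continuous map from $\mathcal P_m$ to the law of $u$ is injective. Its inverse is therefore uniformly continuous. Choose $\hat P\in\mathcal P_m$ whose law of $u$ is nearest to the empirical law of $\hat u$ in the bounded Lipschitz metric. That empirical law converges in probability to the law of $u$, uniformly over all models. Hence $\hat P$ is uniformly consistent on $\mathcal P_m$.

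Partition $[-1/2,1/2]^M$ into cubes of side $2^{-m}$. Give each sample the label that $\hat P$ makes more probable on the cube containing its $\hat u$.

Cube boundaries are null, so the probabilities of (label, cube) pairs are continuous on $\mathcal P_m$. Their empirical frequencies also converge uniformly, since the marginals are uniform and $\hat u-u$ is uniformly small. We can thus choose increasing integers $N_m$ such that, for $N\ge N_m$ and every law in $\mathcal P_m$, both the fitted and the empirical probabilities have total absolute error at most $1/m$, with probability at least $1-1/m$.

On this event, the fraction of errors is within $3/m$ of the error of the best rule that is constant on cubes. The latter tends to the Bayes error by martingale convergence. Use the largest $m$ with $N_m\le N$. ∎

## 4. Examples

Small ensembles show that the three conditions differ. We list graphs by their edges.

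**No triple is known to be independent.** Let $M=5$ and $\mathcal G=\{G,G'\}$, where $G=\{13,24\}$ and $G'=\{14,25,35\}$. Each graph satisfies part 2 of Corollary 9. The graph $H(G,G')$ is a five-cycle, so no triple is independent in both. Nevertheless,
$$\{1,4,5\},\quad\{1,3,4\},\quad\{1,2,3\}$$
is a chain as in (C2), and the AUROCs are identifiable.

**Weights without AUROCs.** Take instead $G=\{13,35,25,24\}$ and $G'=\{13,35,14,24\}$. Either graph alone identifies the AUROCs, and $H(G,G')$ is the same five-cycle. The only $G$-independent triple is $\{1,4,5\}$. It contains an edge of $G'$ and is linked to no other triple. Over $\{G,G'\}$ the weights are identifiable and the AUROCs are not. In particular, $H(G,G')$ alone does not decide (C2).

**AUROCs without the posterior.** A known path on five classifiers identifies the AUROCs. It is connected, so it does not identify the joint law.

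**Two groups can suffice.** The known graph $\{12,23\}$ on four classifiers identifies the joint law, although it does not divide them into three conditionally independent groups.

## 5. Conclusions

We have determined how far the conditional independence assumption of SUMMA can be relaxed within dependency graph models. The weights, the AUROCs and the joint law require three successively stronger combinatorial conditions, each necessary and sufficient. For the first two, the moments used by Ahsen et al. (2018) identify everything that the full distribution of the predictions identifies over a family.

For unknown blocks, the exact requirement is that no block may contain half of the ensemble. In contrast to Jaffe et al. (2016), we place no model on the dependence inside a block. In contrast to Allman et al. (2009), we do not take the blocks as given.

Our notion of identifiability covers every model in a family, so particular models may remain identifiable when a condition fails. Theorem 14 gives neither a rate nor an efficient algorithm, and we do not know whether (C3) can be checked in polynomial time. These questions, and the extension to more than two classes, remain open.
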